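# A short proof of the Korobov–Revina theorem on robust feedback synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns chains of integrators with a bounded multidimensional control and unknown bounded perturbations of the coefficients. Korobov and Revina found a range of perturbations for which the feedback built from the controllability function $\Theta$ still brings every point of the ellipsoid $\Theta\le c$ to the origin in finite time. We give a short self-contained proof, in which their total positivity argument is replaced by the triangle inequality applied to the zeros of a polynomial. For superdiagonal perturbations we obtain their theorem with all its constants. For their general class of perturbations we obtain their range if $c\ge1$ or if the superdiagonal is unperturbed. In the remaining case their statement fails for small $c$; we give a counterexample and prove a corrected range.

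## 1. Introduction and Statement of the Problem

In the synthesis problem one looks for a bounded control, depending only on the current state, that brings all points near the origin to the origin in finite time. In the robust version, the same control has to work when the coefficients of the system carry unknown bounded errors.

The controllability function method for the synthesis problem is due to Korobov [2]; see also his book [3]. Korobov and Sklyar [4] constructed controllability functions of linear systems from weighted Gramians. For the weight $1-t$, the resulting function equals the time of motion (see also [5]). Korobov and Revina studied the robustness of such feedback for a scalar control in [6, 7] and for a multidimensional control in [1]. Our aim is to simplify the proof of the main result of [1].

The system under study is
$$\dot x=(A_0+K+R(t,x))x+B_0u,\qquad x\in Q\subset\mathbb R^n,\quad u\in\mathbb R^r,\quad \|u\|\le1, \tag{1}$$
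where $Q$ is a neighborhood of the origin. Vector norms are Euclidean, matrix norms are operator norms, and $*$ denotes transposition.

Fix integers $n_1\ge\dots\ge n_r\ge1$ with sum $n$, and put $s_0=0$, $s_i=n_1+\dots+n_i$. The indices $s_{i-1}<m\le s_i$ form the $i$-th *block*, and for them we write $d_m=s_i-m$. A position $(m,m+1)$ with both indices in one block is called *superdiagonal*. The matrix $A_0$ has ones at the superdiagonal positions and zeros elsewhere. The columns of $B_0$ are the unit vectors $e_{s_1},\dots,e_{s_r}$. The constant matrix $K$ vanishes outside the rows $s_1,\dots,s_r$, so $B_0B_0^*K=K$.

The perturbation $R=(r_{mj})$ vanishes outside a prescribed set $\mathcal P$ of positions $(m,j)$, each of which has at least one of the following types:

- (a) $m$ and $j$ belong to the same block and $j\le m+1$;
- (b) $m\in\{s_1,\dots,s_r\}$ and $j$ is arbitrary.

Let $\widetilde R$ be the matrix with ones on $\mathcal P$ and zeros elsewhere.

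**Definition 1.1.** The class $\mathcal R$ of *admissible perturbations* consists of the continuous matrix functions $R(t,x)$ on $[0,\infty)\times Q$ that vanish outside $\mathcal P$ and satisfy $|r_{mj}(t,x)|\le\Delta$ for all $m,j$.

A Lipschitz condition is also imposed in [1]. We shall not need it.

**Definition 1.2.** A control $u(x)$ *solves the robust feedback synthesis in $Q$* if $\|u(x)\|\le1$ on $Q$ and the following holds for all $R\in\mathcal R$ and $x_0\in Q\setminus\{0\}$. The problem
$$\dot x=(A_0+K+R(t,x))x+B_0u(x),\qquad x(0)=x_0, \tag{2}$$
has a solution, and every solution, continued as far as possible in $Q\setminus\{0\}$, is defined on a finite interval $[0,T)$ and tends to $0$ as $t\to T$. The synthesis is *global* if $Q=\mathbb R^n$.

The value of $\Delta$ in [1] is expressed through the inverse $F$ of a weighted Gramian, and most of the proof there goes into the signs of the entries of $F$. The authors show that all minors of an auxiliary Hankel matrix are positive, by combining Fekete's criterion, Cauchy's determinant, Sylvester's criterion and Schur's product theorem. The properties of the unperturbed system and the finite-time arrival are quoted from [3].

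Another known description of $F$ uses Jacobi polynomials. Fedorov and Ovseevich [8, Appendix VII] employed it to prove integrality of the inverse Hankel matrix. The signs could be read off from it too. That route requires an orthogonal basis, the Aitken–Berg–Collar formula for an inverse moment matrix [9, Theorem 2.1], and the signs of the coefficients of the basis.

Our argument uses neither determinants nor orthogonal polynomials, and it computes no entry of $F$ or $F^{-1}$. A column of $F$, viewed as a polynomial, is the unique minimizer of a quadratic functional. Rotating its zeros onto the negative half-axis and making the leading coefficient positive cannot increase the functional, so the column is nonnegative. The idea of moving the zeros of an extremal polynomial goes back to Fejér [10]. We keep from [1] the formula for $\dot\Theta$ and its estimate by a spectral radius, and we prove both. No result of [1] or [3] is assumed.

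Section 2 constructs the controllability function. Sections 3.1 and 3.2 treat superdiagonal and general perturbations. The example in Section 3.3 shows that the general statement of [1] needs a correction for small domains.

## 2. Background: the Controllability Function and the Weighted Gramian

The facts in this section are known [3, 4]; a proof is included for completeness. Put $E(t)=e^{-A_0t}B_0$. The $i$-th column of $E(t)$ has the entries $(-t)^{d_m}/d_m!$ in the $i$-th block and zeros elsewhere. Thus $E(t)^*v$ is a nonzero polynomial vector whenever $v\ne0$. Hence, for $\theta>0$, the block diagonal matrices
$$N(\theta)=\int_0^\theta(\theta-t)E(t)E(t)^*\,dt,\qquad N'(\theta)=\int_0^\theta E(t)E(t)^*\,dt$$
are positive definite. In the notation of [1], let
$$F=N(1)^{-1},\quad H=\operatorname{diag}\left(-d_m-\tfrac12\right),\quad D(\theta)=\operatorname{diag}\left(\theta^{-d_m-1/2}\right),\quad F^1=F-FH-HF.$$

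**Lemma 2.1.** *The matrix $P(\theta)=\theta^{-1}D(\theta)FD(\theta)$ satisfies*
$$P'=-\theta^{-2}DF^1D=PA_0+A_0^*P-\theta PB_0B_0^*P, \tag{3}$$
*and $F^1$ is positive definite.*

*Proof.* The first equality follows from $D'=\theta^{-1}HD$. Since $E(\theta\tau)=\theta^{-1/2}D(\theta)^{-1}E(\tau)$, the substitution $t=\theta\tau$ gives $N=P^{-1}$. Therefore $P'=-PN'P$ is negative definite, and $F^1$ is positive definite. Finally, integration by parts gives
$$A_0N+NA_0^*=-\int_0^\theta(\theta-t)(EE^*)'\,dt=\theta B_0B_0^*-N'.$$
Multiplying by $P$ on both sides, we get the second equality. ∎

Fix $c>0$ and a number $a_0$ with
$$0<a_0\le\frac{2}{\|F^{-1}\|\left(\|B_0^*F\|+2\max\{c^{n_1},c\}\|B_0^*K\|\right)^2}. \tag{4}$$
For $x\ne0$, the function $\theta\mapsto(P(\theta)x,x)$ has a negative derivative by Lemma 2.1. By the form of $D$, it tends to $+\infty$ as $\theta\to0$ and to $0$ as $\theta\to\infty$. So the equation
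$$(P(\Theta)x,x)=2a_0,\qquad\text{that is,}\qquad 2a_0\Theta=(D(\Theta)FD(\Theta)x,x), \tag{5}$$
has exactly one positive root $\Theta=\Theta(x)$, which is smooth in $x\neq0$ by the implicit function theorem. With $\Theta(0)=0$, this is the *controllability function*. As the domain we take the ellipsoid
$$Q=\{x:\Theta(x)\le c\}=\{x:(P(c)x,x)\le2a_0\},$$
and as the control we take $u(0)=0$ and
$$u(x)=-\left(\tfrac12B_0^*D(\Theta(x))FD(\Theta(x))+B_0^*K\right)x,\qquad x\ne0. \tag{6}$$

## 3. Proof of the Robust Feedback Synthesis

Under the control (6), system (2) becomes
$$\dot x=\left(A_0+R-\tfrac12\Theta B_0B_0^*P(\Theta)\right)x.$$
Differentiating (5) along a solution and using (3), we find
$$0=\dot\Theta\,(P'x,x)+2(P\dot x,x)=(\dot\Theta+1)(P'x,x)+2(PRx,x).$$
Put
$$y=\Theta^{-1/2}D(\Theta)x,\qquad R_\theta=\theta D(\theta)RD(\theta)^{-1}=\left(\theta^{1+d_j-d_m}r_{mj}\right),\qquad S=FR_\Theta+R_\Theta^*F. \tag{7}$$
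Then $\Theta(P'x,x)=-(F^1y,y)$ and $2\Theta(PRx,x)=(Sy,y)$, so
$$\dot\Theta=-1+\frac{(Sy,y)}{(F^1y,y)}. \tag{8}$$
Moreover, (5) says that $(Fy,y)=2a_0$. Hence
$$x_m=\Theta^{d_m+1}y_m,\qquad \|y\|^2\le2a_0\|F^{-1}\|. \tag{9}$$

Below, $\rho(X)$ is the spectral radius of $X$, and $|X|$ is the matrix of the absolute values of its entries. Inequalities between matrices or vectors are entrywise. As in [1], the range of perturbations is measured by the matrix
$$\widetilde G=|(F^1)^{-1}|\,(F\widetilde R+\widetilde R^*F).$$
We use two textbook facts.

- **(A)** If $S$ is symmetric and $W$ is positive definite, then $|(Sy,y)|\le\rho(W^{-1}S)\,(Wy,y)$. Indeed, $W^{-1}S$ is self-adjoint for the inner product $(W\cdot,\cdot)$.
- **(B)** If $|X|\le Y$, then $\rho(X)\le\rho(Y)$. Indeed, $|X^k|\le Y^k$ and $\rho(X)=\lim\|X^k\|^{1/k}$.

### 3.1. Superdiagonal perturbations

In this subsection $\mathcal P$ consists of superdiagonal positions. The next statement is Theorem 3.1 of [1], where $\Delta=(1-\gamma)/\rho(\widetilde G)$.

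**Theorem 3.1.** *Suppose that all positions in $\mathcal P$ are superdiagonal, $a_0$ satisfies (4), $0<\gamma<1$, and*
$$\Delta\,\rho(\widetilde G)\le1-\gamma.$$
*Then the control (6) solves the robust feedback synthesis in $Q=\{x:\Theta(x)\le c\}$, and the time of motion from $x_0$ satisfies*
$$T\le\Theta(x_0)/\gamma. \tag{10}$$
*If $K=0$, the same holds with $Q=\mathbb R^n$.*

*Proof.* At a superdiagonal position $1+d_j-d_m=0$, so $R_\theta=R$. Thus, with $\delta=\Delta$,
$$|R_\theta|\le\delta\widetilde R\quad\text{for }0<\theta\le c,\qquad\qquad\delta\,\rho(\widetilde G)\le1-\gamma. \tag{11}$$
The four steps below use nothing about $R$ except continuity and (11).

*Step 1: $F\ge0$.* Since $F$ is block diagonal, we may assume in this step that $r=1$. Identify $v\in\mathbb R^n$ with the polynomial $p_v(s)=\sum_m v_ms^{d_m}/d_m!$, so that $E(t)^*v=p_v(-t)$. The column $f=Fe_j$ is the unique minimizer of
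$$J(v)=(F^{-1}v,v)-2v_j=\int_0^1(1-t)\,p_v(-t)^2\,dt-2v_j,$$
because $J(v)-J(f)=(F^{-1}(v-f),v-f)$. Factor $p_f$ over $\mathbb C$ and define $g\in\mathbb R^n$ by taking absolute values:
$$p_f(s)=a\prod_l(s+z_l),\qquad p_g(s)=|a|\prod_l(s+|z_l|).$$
Expanding the products shows that $g\ge|f|$, and in particular $g_j\ge f_j$. For $t\ge0$ we have $\big||z_l|-t\big|\le|z_l-t|$, so $|p_g(-t)|\le|p_f(-t)|$. Hence $J(g)\le J(f)$, and therefore $f=g\ge0$.

*Step 2: decrease of $\Theta$.* Let $x\in Q\setminus\{0\}$. By Step 1 and (11), $|S|\le\delta(F\widetilde R+\widetilde R^*F)$, so $|(F^1)^{-1}S|\le\delta\widetilde G$. Now (8), (A) and (B) give
$$|\dot\Theta+1|\le\rho\big((F^1)^{-1}S\big)\le\delta\,\rho(\widetilde G)\le1-\gamma. \tag{12}$$
In particular, $\dot\Theta\le-\gamma$.

*Step 3: arrival at the origin.* Extend $R$ continuously to all $x$ by composing it with the nearest-point projection onto $Q$. By Peano's theorem, (2) has a solution. Take any maximal solution in $\mathbb R^n\setminus\{0\}$, defined on $[0,T)$. It cannot leave $Q$, since $\dot\Theta<0$ where $\Theta=c$. Thus
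$$0<\Theta(x(t))\le\Theta(x_0)-\gamma t,$$
which gives (10). The decreasing function $\Theta(x(t))$ tends to $0$ as $t\to T$. Otherwise the solution would stay in a compact set $\{\varepsilon\le\Theta\le c\}$ with $\varepsilon>0$, and it could be continued past $T$. By (9), $x(t)\to0$.

*Step 4: the constraint on the control.* Since $B_0^*D(\Theta)=\Theta^{-1/2}B_0^*$, we have $u=-\frac12B_0^*Fy-B_0^*Kx$. In $Q$, (9) gives $\|x\|\le\max\{c^{n_1},c\}\|y\|$. Together with (4), this yields
$$\|u(x)\|\le\left(\tfrac12\|B_0^*F\|+\max\{c^{n_1},c\}\|B_0^*K\|\right)\sqrt{2a_0\|F^{-1}\|}\le1.$$

Finally, if $K=0$, then $c$ enters neither (4), nor the control, nor the condition on $\Delta$. Since $c$ may then be arbitrarily large, the synthesis is global. ∎

### 3.2. Perturbations of general form

For an arbitrary $\mathcal P$ it remains to inspect the exponent $1+d_j-d_m$ in (7). It equals $1+m-j$ at a position of type (a), and $1+d_j$ at a position of type (b). So it is $0$ at the superdiagonal positions and lies between $1$ and $n_1$ at all the others. Put
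$$\kappa=\begin{cases}\max\{c^{n_1},c\}&\text{if $c\ge1$ or $\mathcal P$ contains no superdiagonal position,}\\ 1&\text{otherwise.}\end{cases} \tag{13}$$
Then $|R_\theta|\le\kappa\Delta\widetilde R$ for $0<\theta\le c$.

**Theorem 3.2.** *Let $\mathcal P$ be any set of positions of types (a) and (b). Suppose that $a_0$ satisfies (4), $0<\gamma<1$, and*
$$\kappa\,\Delta\,\rho(\widetilde G)\le1-\gamma,$$
*where $\kappa$ is given by (13). Then the control (6) solves the robust feedback synthesis for system (1) in $Q=\{x:\Theta(x)\le c\}$, and the time of motion satisfies (10).*

*Proof.* Condition (11) holds with $\delta=\kappa\Delta$, so Steps 1–4 apply. ∎

**Remark 3.1.** In the first case of (13), this is Theorem 3.3 of [1]. That theorem is stated with the factor $\max\{c^{n_1},c\}$ in the second case as well. In that case it is false for small $c$, as Section 3.3 shows.

**Remark 3.2.** Inequality (12) also gives $T\ge\Theta(x_0)/(2-\gamma)$. For $R=0$, formula (8) gives the known equality $T=\Theta(x_0)$. If $R(t,x)x$ is locally Lipschitz in $x$, as in [1], the trajectory is unique, because $u$ is smooth away from the origin.

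### 3.3. The perturbed double integrator

Let $n=2$, $r=1$ and $K=0$. Then
$$F=\begin{pmatrix}36&12\\12&6\end{pmatrix},\qquad F^1=\begin{pmatrix}144&36\\36&12\end{pmatrix},\qquad |(F^1)^{-1}|=\frac1{36}\begin{pmatrix}1&3\\3&12\end{pmatrix},$$
and the control (6) is $u=-6x_1/\Theta^2-3x_2/\Theta$.

*One perturbed entry.* For the system $\dot x_1=(1+r_{12})x_2$, $\dot x_2=u$ we get
$$\widetilde G=\begin{pmatrix}3&3\\12&11\end{pmatrix},\qquad\rho(\widetilde G)=7+2\sqrt{13}.$$
Theorem 3.1 gives global synthesis for $|r_{12}|\le(1-\gamma)/(7+2\sqrt{13})$.

*Four perturbed entries.* If $\mathcal P$ contains all four positions, then
$$\widetilde G=\begin{pmatrix}49/6&29/6\\30&35/2\end{pmatrix},\qquad\rho(\widetilde G)=\frac{77+2\sqrt{1501}}6<26.$$
Take $\gamma=1/2$ and $c=1/52$. The factor $\max\{c^2,c\}$ would allow $\Delta=26/\rho(\widetilde G)>1$. The constant perturbation with $r_{12}=-1$ and all other entries zero would then be admissible. It gives $\dot x_1=0$, so no control brings a point of $Q$ with $x_1\ne0$ to the origin.

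The same obstruction occurs whenever $\mathcal P$ contains a superdiagonal position $(m,m+1)$. Indeed, $\widetilde G$ does not depend on $c$, and the perturbation with the single nonzero entry $r_{m,m+1}=-1$ freezes $x_m$. Hence the second line of (13) cannot be replaced by any factor that tends to $0$ with $c$.
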